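# Exact Minimax Risks for the Radial Sub-Gamma Pole under Jump Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radial pole of a centered infinitely divisible vector is the least sub-gamma scale of a projection when the variance factor equals the true variance. We determine how accurately it can be estimated from $n$ independent observations, assuming identity covariance and known bounds on the jumps. If the projected jumps lie in $[-a,b]$ with $0<b\le a<\infty$, the minimax absolute risk is asymptotic to $b\log\log n/(4\operatorname{arsinh}(\sqrt{b/a})\log n)$. If they are only bounded above by $b$, it is asymptotic to $\frac14\sqrt{b/J_*}\,(\log n)^{-3/4}$, where $J_*\in[5/(6\pi),5/16]$ is defined by an obstacle problem in a half-plane. In both cases, twice the risk is the sharp threshold for testing whether the pole vanishes. The lower bounds hide a positive jump of intensity $n^{-o(1)}$ behind negative jumps. For jumps in a fixed-radius ball of $\mathbb R^d$, the pole can be estimated consistently, uniformly over laws and directions, if and only if $d=o(n)$. When $d=n^{o(1)}$, the asymptotic risk for all directions together equals that for one direction.

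## 1. Introduction

Bernstein's inequality for a centered variable $Y$ rests on a bound
$$\log \mathbb E e^{sY}\le \frac{vs^2}{2(1-cs)},\qquad 0\le s<1/c; \tag{1.1}$$
see [2]. Let $X\in\mathbb R^d$ be centered and infinitely divisible, with finite second moment. Chen and Wang [7] define the *radial pole* $C_X(t)$ as the least $c\ge0$ for which (1.1) holds with $Y=\langle t,X\rangle$ and $v=\operatorname{Var}Y$. They prove that it is at most one third of the largest positive projected jump, and that it vanishes exactly when there is no such jump. Their paper closes by raising the problem of estimating $C_X$ from data, including uniformity in the direction.

The related papers [5, 6, 8] treat scalar poles and the trade-off between $v$ and $c$, always for a known law. The canonical measure of an infinitely divisible law was estimated by Watteel and Kulperger [17] and by Neumann and Reiss [14], who found logarithmic rates in the presence of a Gaussian part. Logarithmic rates also govern the estimation of a support under Gaussian noise [3, 10]. The closest result is that of Liu, Xu, and Xing [13], who obtain nearly matching minimax rates for the optimal sub-Gaussian variance proxy. That proxy is infinite for every non-Gaussian infinitely divisible law. We know of no earlier risk bound for the pole.

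We find the minimax risk, with its constant, for identity covariance and known jump bounds. Suppose that the jumps of a unit projection lie between $-a$ and $b$, where $b$ is finite and $0<b\le a\le\infty$. The risk is then asymptotic to
$$r_n(a,b)=\begin{cases}\dfrac{b}{4\operatorname{arsinh}\sqrt{b/a}}\,\dfrac{\log\log n}{\log n},& a<\infty,\\[3mm] \dfrac14\sqrt{\dfrac b{J_*}}\,(\log n)^{-3/4},& a=\infty.\end{cases} \tag{1.2}$$
The absolute constant $J_*$ is defined in Section 2, and $0.447<1/(4\sqrt{J_*})<0.486$. Negative jumps play no role in the upper bound or the zero criterion of [7], yet they change the exponent in (1.2). For jumps in a ball of fixed radius, we also show that uniformity in the direction has no first-order cost when $d=n^{o(1)}$, and that uniform consistency is possible exactly when $d=o(n)$.

A jump too rare to occur in the sample gives a lower bound of order only $1/\log n$. In our examples a jump of size $b$ occurs $n^{1-o(1)}$ times, and the sample still cannot be distinguished from one with no positive jumps. The matching upper bound rests on a stability inequality for all pairs of laws in the class. It shows that no pair is asymptotically harder to separate than these examples.

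Several tools are borrowed. The reduction of estimation to a modulus of continuity follows Donoho and Liu [9], and fitting an infinitely divisible law to an empirical transform follows [14]. Moment matching comes from [4, 12], and Chebyshev polynomials were used for a support problem by Wu and Yang [18]. Polyanskiy and Wu [15] evaluate statistical moduli by complex analysis.

Section 2 fixes the classes and constructs $J_*$. Section 3 gives the examples, and Section 4 proves the stability inequalities. Section 5 derives the risks, and Section 6 discusses what remains open.

## 2. Jump classes and an obstacle constant

For $0<a\le\infty$ and $0<b<\infty$, let $\mathcal P(a,b)$ consist of the centered infinitely divisible laws on $\mathbb R$ with variance one and Lévy measure $\nu$ carried by $[-a,b]\cap\mathbb R$. The bounds $a,b$ are fixed, and implied constants may depend on them.

Let $P\in\mathcal P(a,b)$ have Gaussian variance $\sigma^2$. For $\Re z\ge0$ write $m(z)=\int e^{zx}P(dx)=e^{K(z)}$, where
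$$K(z)=\frac{\sigma^2z^2}2+\int(e^{zy}-1-zy)\,\nu(dy)=\frac{z^2}2M(z),\qquad M(z)=\int e^{zx}\,Q(dx). \tag{2.1}$$
Here $Q$ is the law of the product of a $\mathrm{Beta}(1,2)$ variable and an independent variable with law $\sigma^2\delta_0+y^2\nu(dy)$. Thus $Q$ is a probability measure on $[-a,b]\cap\mathbb R$. The factorization is [7, Theorem 2.2], whose proof applies unchanged to complex $z$.

By [7, Theorem 2.4 and Lemma 3.3], the pole of $P$ satisfies
$$C(P)=\sup_{s>0}\frac{(1-1/M(s))_+}{s}\le\frac b3, \tag{2.2}$$
and $C(P)=0$ if and only if $\nu((0,\infty))=0$. We also use $|m(ir)|\ge e^{-r^2/2}$, which follows from $|M(ir)|\le1$.

Let $\mathbb H=\{\Re z>0\}$ and
$$\psi(z)=\tfrac12(1-|z|^2)_+ .$$
Let $U_*$ be the infimum of all superharmonic functions on $\mathbb H$ that dominate $\psi$. Its lower semicontinuous regularization is superharmonic and still dominates the continuous function $\psi$. Hence $U_*$ is itself superharmonic. We refer to [1] for the classical potential theory used here.

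**Lemma 2.1 (The obstacle constant).** *There is a number $J_*\in[5/(6\pi),5/16]$ such that*
$$U_*(z)=(J_*+o(1))\,\Re(1/z)\qquad\text{as }|z|\to\infty,\text{ uniformly in }\mathbb H. \tag{2.3}$$

*Proof.* Write $z=\sinh(\xi+i\varphi)$ with $\xi>0$ and $|\varphi|<\pi/2$. The function $e^\xi(1-\sinh^2\xi)$ is largest at $e^{2\xi}=1+2/\sqrt3$, where it equals $1.240\ldots<5/4$. Therefore
$$1-|z|^2=\cos^2\varphi-\sinh^2\xi\le(1-\sinh^2\xi)\cos\varphi\le\tfrac54e^{-\xi}\cos\varphi .$$
The right-hand side is positive and harmonic, so
$$U_*(z)\le\tfrac58\,\Re\bigl(\sqrt{1+z^2}-z\bigr). \tag{2.4}$$

By Poisson modification, $U_*$ is harmonic where $|z|>1$. By (2.4), it vanishes at infinity and on the corresponding part of the imaginary axis. Odd reflection extends it harmonically to $\{|z|>1\}$, and expansion at infinity gives $U_*(z)=J_*\Re(1/z)+O(\Re z/|z|^3)$. Inequality (2.4) yields $J_*\le5/16$.

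The map $z\mapsto z-1/(4z)$ sends $\mathbb H\cap\{|z|>1/2\}$ conformally onto $\mathbb H$, and sends the semicircle onto $[-i,i]$. In the new variable, $U_*$ dominates the Poisson integral of the boundary values of $\psi$. Comparison at infinity gives
$$\pi J_*\ge2\cdot\frac38+2\int_{1/2}^1\frac{1-r^2}2\Bigl(1-\frac1{4r^2}\Bigr)dr=\frac56.\qquad\square$$

**Lemma 2.2 (Rational approximation).** *For every $J>J_*$ there are $\alpha,\beta,\eta>0$ with $\alpha\beta<J$ and a real rational function $A$ such that*
$$|A(z)|^\beta\le e^{-\psi(z)}\quad(\Re z\ge-\eta/2),\qquad A(z)=1-\frac\alpha z+O(|z|^{-2})\quad(z\to\infty).$$

*Proof.* Choose $0<\eta<1$ with $J_*+3\eta<J$. On $\{\Re z>-\eta\}$ put
$$U(z)=U_*(z+\eta)+3\eta\,\Re\frac1{1+z}.$$
The function $\psi$ is 1-Lipschitz, and $\Re(1+z)^{-1}\ge1/2$ on the unit disc. Hence $U\ge\psi+\eta/2$ on the compact set $F=\{|z|\le1,\ \Re z\ge-\eta/2\}$.

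The Green function of $\{\Re z>-\eta\}$ is
$$g(z,\zeta)=\log\left|\frac{z+\bar\zeta+2\eta}{z-\zeta}\right|.$$
Balayage of $U$ onto a compact neighborhood $F'$ of $F$ gives a finite measure $\chi$ on $F'$ whose potential $g\chi$ equals $U$ on $F$ and is at most $U$ everywhere. Letting $z\to+\infty$, we obtain $2\int(\Re\zeta+\eta)\,d\chi\le J_*+3\eta<J$.

Approximate $\chi$ weakly on $F'$ by measures $\chi_p=2\beta_p\sum_{j=1}^p\delta_{\zeta_{j,p}}$. If $z_p\to z$ in $F$, lower semicontinuity of $g$ gives $\liminf g\chi_p(z_p)\ge g\chi(z)>\psi(z)$. By compactness, for large $p$ we have $g\chi_p\ge\psi$ on $F$, as well as $2\int(\Re\zeta+\eta)\,d\chi_p<J$. Fix such a $p$, drop it from the notation, and take
$$A(z)=\prod_j\frac{(z-\zeta_j)(z-\bar\zeta_j)}{(z+\bar\zeta_j+2\eta)(z+\zeta_j+2\eta)} .$$
Then $\alpha=4\sum_j(\Re\zeta_j+\eta)$, so $\alpha\beta<J$. Moreover, $-\beta\log|A(z)|$ is the average of $g\chi_p(z)$ and $g\chi_p(\bar z)$. It is nonnegative on $\{\Re z>-\eta\}$ and dominates $\psi$ on $F$. $\square$

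## 3. Hidden positive jumps

A small positive atom has a logarithmic effect on the pole. If $P\in\mathcal P(\infty,b)$ and $\nu(\{b\})=\lambda\to0$, then
$$C(P)\ge(1-o(1))\frac b{\log(1/\lambda)}. \tag{3.1}$$
Indeed, $K(s)\ge\lambda(e^{sb}-1-sb)$, so $M(s)\to\infty$ at $s=(1+\varepsilon)b^{-1}\log(1/\lambda)$ for each $\varepsilon>0$, and (2.2) applies. A similar relation appears in [8, Corollary 5.6].

The next lemma controls the statistical effect of changing the Lévy measure. Atoms at zero are harmless and are ignored.

**Lemma 3.1 (Perturbing the Lévy measure).** *Let $\mu=\mu^+-\mu^-$ be a finite signed measure with $\int y^2d|\mu|<\infty$ and $\int y^jd\mu=0$ for $j=0,1,2$. Let $\nu_*$ be a finite measure, and assume*
$$\sigma^2:=1-\int y^2\,d(\nu_*+\mu^+)>0.$$
*Let $P_0,P_1$ be the centered laws with Gaussian variance $\sigma^2$ and Lévy measures $\nu_*+\mu^-$ and $\nu_*+\mu^+$. Let $w$ be the density of the convolution of $N(0,\sigma^2)$ with the compound Poisson law of intensity $\nu_*$. Then $P_0,P_1$ have variance one, and*
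$$\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})^2\le\frac{nI}4,\qquad I:=\int\frac{(\mu*w)^2}{w}\,dx .$$

*Proof.* Let $p_t$ be the centered density with Gaussian variance $\sigma^2$ and Lévy measure $\nu_*+(1-t)\mu^-+t\mu^+$. The moment conditions keep the variance equal to one and give $\hat p_t=\hat p_0e^{t\hat\mu}$. Hence $\partial_tp_t=\mu*p_t$.

Write $p_t=w*q_t$ with a probability measure $q_t$. By the Cauchy–Schwarz inequality,
$$(\partial_tp_t)^2=\bigl((\mu*w)*q_t\bigr)^2\le p_t\cdot\Bigl(\frac{(\mu*w)^2}w*q_t\Bigr).$$
Thus $\|\partial_t\sqrt{p_t}\|_2^2\le I/4$, and so $\|\sqrt{p_1}-\sqrt{p_0}\|_2^2\le I/4$. This squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$. $\square$

**Theorem 3.2 (Indistinguishable poles).** *Let $0<a\le\infty$ and $0<b<\infty$. There are $P_{0,n},P_{1,n}\in\mathcal P(a,b)$ such that*
$$C(P_{0,n})=0,\qquad C(P_{1,n})\ge(2-o(1))\,r_n(a,b),\qquad \mathrm{TV}(P_{0,n}^{\otimes n},P_{1,n}^{\otimes n})\to0 .$$

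*Proof.* We apply Lemma 3.1 to measures $\mu$ whose restriction to $(0,\infty)$ is $\lambda\delta_b$, with $\nu_*$ carried by the negative half-line. Then $C(P_0)=0$, and (3.1) bounds $C(P_1)$. Fix $\varepsilon>0$.

*The case $a<\infty$.* Put
$$G(y)=2\operatorname{arsinh}\sqrt{y/a},\qquad y\ge0. \tag{3.2}$$
The Chebyshev polynomials satisfy $T_k(1+2y/a)=\cosh(kG(y))$. Let $k=\lceil(1+\varepsilon)\log n/\log\log n\rceil$. Let $x_0,\dots,x_k\in[-a,0]$ be the extremal points of $T_k(1+2x/a)$, with Lagrange polynomials $\ell_0,\dots,\ell_k$. The sign of $\ell_j(b)$ is $T_k(1+2x_j/a)$, so $\sum_j|\ell_j(b)|=\cosh(kG(b))$. Set
$$\mu=\lambda\Bigl(\delta_b-\sum_{j=0}^k\ell_j(b)\delta_{x_j}\Bigr),\qquad\lambda=k^{-1}e^{-kG(b)},\qquad\nu_*=0 .$$
The moments of $\mu$ vanish up to order $k$, and its total variation is at most $2/k$. Hence $\sigma^2\to1$, and
$$I=\iint e^{xy/\sigma^2}\mu(dx)\mu(dy)=\sum_{j>k}\frac{(\int y^jd\mu)^2}{j!\,\sigma^{2j}}\le\frac{e^{O(k)}}{k!}=n^{-1-\varepsilon+o(1)} .$$
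By (3.1), $C(P_1)\ge(1-o(1))\,b/(kG(b))$. Letting $\varepsilon\downarrow0$ along a diagonal sequence proves this case.

*The case $a=\infty$: construction.* Fix $J>J_*$ and take $A,\alpha,\beta$ from Lemma 2.2. Put
$$R^2=(1+\varepsilon)\log n,\qquad\tau=\sqrt{JR^3/b},\qquad B(z)=\Bigl(\frac z{z+2}\Bigr)^3A(z/R)^{\lceil\beta R^2\rceil}.$$
For large $n$ and $\Re z\ge-1$,
$$|B(z)|\le e^{-(R^2-|z|^2)_+/2},\qquad|B(z)-1|\le\min\{2,\,O(R^3/|z|)\}. \tag{3.3}$$

Both $B$ and $1/B$ are real rational functions equal to one at infinity. They are therefore the transforms $\int e^{-zx}(\cdot)$ of measures $\delta_0+\theta(x)dx$ and $\delta_0+\omega(x)dx$ on $[0,\infty)$, where $\theta,\omega$ are real exponential polynomials. These two measures are convolution inverses. Plancherel's theorem on the line $\Re z=-1$ and (3.3) give $\int\theta^2e^{2x}dx=O(R^3)$. Consequently,
$$\int_0^\infty(1+x^2)|\theta(x)|\,dx=O(R^{3/2}).$$

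All zeros of $B$ have modulus $O(R)=o(\tau)$. On the circle $|z|=\tau$,
$$\log|1/B(z)|\le(\alpha\beta+o(1))R^3/\tau\le b\tau .$$
Hence, for $0\le x\le b$,
$$|\omega(x)|=\Bigl|\frac1{2\pi i}\oint_{|z|=\tau}\frac{e^{zx}}{B(z)}\,dz\Bigr|\le\tau e^{2b\tau}.$$

Truncate the inverse by setting $\gamma=\delta_0+\omega\mathbf 1_{[0,b]}dx$. The measure $\gamma*(\delta_0+\theta\,dx)$ still coincides with $\delta_0$ on $[0,b]$. Let $\mu$ be its image under $x\mapsto b-x$, multiplied by
$$\lambda=e^{-2b\tau-R}.$$
Then $\mu=\lambda\delta_b$ on $(0,\infty)$, and $\int(1+y^2)\,d|\mu|=O(R^3e^{-R})$. Its transform is
$$D(z):=\int e^{zy}\mu(dy)=\lambda B(z)\int e^{z(b-x)}\gamma(dx).$$
The triple zero of $B$ at the origin supplies the three moment conditions. For large $n$, (3.3) gives
$$|D(z)|^2\le\exp\{2b|z|-(R^2-|z|^2)_+\},\qquad\Re z\ge-1/2. \tag{3.4}$$
Finally, take $\nu_*(dy)=R^{-1}e^y\mathbf 1_{\{y<0\}}dy$. Again $\sigma^2\to1$.

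*The case $a=\infty$: information bound.* The term with no jump gives $w(x)\ge ce^{-x^2/(2\sigma^2)}$. The term with one jump gives $w(x)\ge cR^{-1}e^x$ for $x\le0$. Completing the square for $x\ge0$, we obtain for all real $x$
$$\frac1{w(x)}\le O(R)\,e^{-x}+O(1)\int_0^\infty e^{2sx-2\sigma^2s^2}ds .$$
The transform of $w$ is $\exp\{\sigma^2z^2/2-R^{-1}z/(1+z)\}$. For $s\ge-1/2$, Plancherel's theorem therefore yields
$$\int(\mu*w)^2e^{2sx}dx\le O(1)\int|D(s+ir)|^2e^{\sigma^2(s^2-r^2)}dr .$$
Combining the last two displays gives, with $z=s+ir$,
$$I\le O(R)\int_{s=-1/2}|D(z)|^2e^{-\sigma^2|z|^2}dr+O(1)\iint_{\mathbb H}|D(z)|^2e^{-\sigma^2|z|^2}ds\,dr .$$
By (3.4), the integrands are at most $\exp\{2b|z|-\sigma^2\max(R,|z|)^2\}$. Thus $I\le e^{-(1-o(1))R^2}=o(1/n)$.

By (3.1), $C(P_1)\ge(1-o(1))/(2\tau)$. Let $\varepsilon\downarrow0$ and $J\downarrow J_*$ along a diagonal sequence. $\square$

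**Remark 3.3.** All these laws have a finite Lévy measure and a moment generating function that is finite near the origin. For $a=\infty$, the hidden atom has mass $\exp\{-(2+o(1))\sqrt{bJ_*}(\log n)^{3/4}\}$.

## 4. Stability of the pole

We now show that the separation in Theorem 3.2 is maximal when $a\ge b$. Throughout this section, $(P_0,P_1)$ runs through an arbitrary sequence of pairs in $\mathcal P(a,b)$. Subscripts distinguish the objects attached to the two laws, and $C_i=C(P_i)$. Put
$$f=M_1-M_0,\qquad h(z)=\frac{z^2f(z)}{(1+z)^2}=\frac{2(K_1-K_0)(z)}{(1+z)^2}.$$
For $\Re z\ge0$,
$$|h(z)|\le|f(z)|\le M_0(\Re z)+M_1(\Re z)\le2e^{b\Re z}. \tag{4.1}$$
If $|m_1/m_0-1|\le1/2$ on a connected set containing zero, then continuity selects the principal logarithm, and $|K_1-K_0|\le2|m_1/m_0-1|$ on that set.

Given a scale $\kappa\to\infty$, define
$$\bar c=C_0+\kappa^{-2},\qquad S=\frac1{\bar c+1/\kappa}.$$
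Since $M_0(s)\le(1-C_0s)^{-1}$ for $0\le s<1/C_0$,
$$\int e^{x_+/\bar c}\,Q_0(dx)\le1+\bar c\kappa^2=e^{o(\kappa)}. \tag{4.2}$$

**Lemma 4.1 (Comparison of poles).** *Suppose that, for a fixed $c>0$,*
$$|h(s)|\le e^{-c\kappa},\qquad0\le s\le c\kappa. \tag{4.3}$$

1. *We have $C_1\le\max\{C_0,1/(c\kappa)\}+o(1/\kappa)$.*
2. *Suppose also that, uniformly for $1/\kappa\le y\le b$,*
$$Q_1([y,b])\le e^{-Sy+o(\kappa)}. \tag{4.4}$$
*Then $C_1\le C_0+(1+o(1))/\kappa$.*

*Proof.* We first show that a bound $|h|\le e^{-c'\kappa}$ on $[0,T]$, with $T\ge1$ and fixed $c'>0$, implies
$$C_1\le\max\{C_0,1/T\}+o(1/\kappa). \tag{4.5}$$
Put $s_*=\kappa^{-2}$. On $[s_*,T]$ we have $|f|\le\xi:=4\kappa^4e^{-c'\kappa}$. Consider the quotient in (2.2) for $P_1$. For $s\ge T$ it is at most $1/T$. For $s_*\le s\le T$ it is at most $C_0+\xi/s_*$, because $x\mapsto(1-1/x)_+$ is 1-Lipschitz on $(0,\infty)$. For $s<s_*$, convexity of $M_1$ gives
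$$\frac{1-1/M_1(s)}s\le\frac{M_1(s)-1}s\le\frac{M_1(s_*)-1}{s_*}\le\frac{C_0}{1-C_0s_*}+\frac\xi{s_*}.$$
Since $C_0\le b/3$, this proves (4.5), and part 1 follows.

For part 2, pass to a subsequence on which $S/\kappa\to p\in[0,1]$. Then $\kappa C_0\to1/p-1$, with $1/0=\infty$. If $p\le c$, part 1 suffices. Otherwise fix $c<p_1<p_2<p$. By (4.4),
$$M_1(S)\le e^{S/\kappa}+\int_{1/\kappa}^bSe^{Sy}Q_1([y,b])\,dy\le e^{o(\kappa)},$$
and (4.2) gives the same bound for $M_0(S)$.

By convexity and (4.1), the subharmonic function $\kappa^{-1}\log|h(\kappa z)|$ is at most $o(1)$ on the strip $0\le\Re z\le p_2$. It is at most $-c$ on the slit $[0,c]$. In the slit strip, the harmonic measure of the slit is bounded below on $(c,p_1]$. The two-constants theorem gives $|h|\le e^{-c'\kappa}$ on $[0,p_1\kappa]$ for some $c'>0$. By (4.5),
$$\limsup\kappa(C_1-C_0)\le1+1/p_1-1/p .$$
Let $p_1\uparrow p$. $\square$

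We shall obtain (4.4) from Markov's inequality. Let $\Phi$ be nonnegative on $[-a,b]\cap\mathbb R$ and nondecreasing on $[0,b]$. Suppose that $\Phi(x)\le O(1)e^{L+x_+/\bar c}$ with $L\ge0$, and that $|\int\Phi\,d(Q_1-Q_0)|\le e^{o(\kappa)}$. Then (4.2) gives
$$Q_1([y,b])\le e^{L+o(\kappa)}/\Phi(y). \tag{4.6}$$

**Proposition 4.2 (Bounded jumps).** *Let $0<b\le a<\infty$ and $N\to\infty$. If*
$$\sup_{|r|\le\sqrt{\log N}}|m_1(ir)-m_0(ir)|\le N^{-1/2+o(1)},$$
*then $|C_1-C_0|\le(2+o(1))\,r_N(a,b)$.*

*Proof.* Fix $0<\varepsilon<1/2$. With $G$ as in (3.2), put
$$k=\Bigl\lfloor(1-\varepsilon)\frac{\log N}{\log\log N}\Bigr\rfloor,\qquad\kappa=\frac{kG(b)}b .$$
Then $e^{O(k)}=N^{o(1)}$ and $k^k=N^{1-\varepsilon+o(1)}$. Since $G(b)\le2\operatorname{arsinh}1<2$, we also have $b/(2k)\le1/\kappa$.

*Step 1: moments.* Let $d_j=\int x^j\,d(Q_1-Q_0)$. For $|r|\le\sqrt k$ we have $|m_0(ir)|\ge e^{-k/2}$, and hence $|r^2f(ir)|\le N^{-1/2+o(1)}$. On this interval, the polynomial $r^2\sum_{j\le2k}d_j(ir)^j/j!$ differs from $r^2f(ir)$ by at most
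$$\frac{2k(a\sqrt k)^{2k+1}}{(2k+1)!}=e^{O(k)}k^{-k}\le N^{-1/2}.$$
By Bernstein's ellipse bound and Cauchy's estimate, a polynomial of degree $l$ bounded by one on $[-1,1]$ has coefficients of modulus at most $(1+\sqrt2)^l$. Applying this in the variable $r/\sqrt k$ gives
$$|d_j|\le j!\,k^{-j/2}N^{-1/2+o(1)}\le N^{-\varepsilon/2+o(1)},\qquad j\le k .$$
In particular, $\int\Phi\,d(Q_1-Q_0)=o(1)$ uniformly over polynomials of degree at most $k$ with coefficients $e^{O(k)}$. For $0\le s\le k/(e^2a)$, the power series of $f$ gives
$$|f(s)|\le e^sN^{-\varepsilon/2+o(1)}+2\sum_{j>k}e^{-j}.$$
Thus (4.3) holds.

*Step 2: the tail when $\bar c\ge a/(2k)$.* Take $\Phi(x)=1+(1+x/(k\bar c))^k$. Its coefficients are $e^{O(k)}$, and $0\le\Phi\le2e^{x_+/\bar c}$ on $[-a,b]$. Concavity and the inequality $\log(1+t)\ge2t/(2+t)$ give, for $0\le y\le b$,
$$\log\Phi(y)\ge\frac{ky}b\log\Bigl(1+\frac b{k\bar c}\Bigr)\ge\frac y{\bar c+b/(2k)}\ge Sy .$$
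Now (4.6) with $L=0$ proves (4.4).

*Step 3: the tail when $\bar c<a/(2k)$.* Take $\Phi(x)=1+T_j(1+2x/a)$ with $j\le k$. Its coefficients are $e^{O(k)}$, and on $[-a,b]$
$$0\le\Phi(x)\le2e^{2j\sqrt{x_+/a}}\le2e^{\bar cj^2/a+x_+/\bar c}.$$
Write $y=a\sinh^2t$, so that $G(y)=2t$. By (4.6),
$$Q_1([y,b])\le e^{-E+o(\kappa)},\qquad E=2jt-\bar cj^2/a .$$
Rounding down shows that real $j\in[0,k]$ are allowed. Choose $j=\min\{k,at/\bar c\}$, and note that $\sinh^2t/t^2\le\cosh^2t=1+y/a\le2$.

If $j=at/\bar c$, then
$$\frac yE=\bar c\,\frac{\sinh^2t}{t^2}\le\bar c+\frac b{2k}\le\frac1S .$$
If $j=k$, then $k\bar c/(2at)\le1/2$. Using $(1-x)^{-1}\le1+2x$ on $[0,1/2]$, we get
$$\frac yE\le\frac y{2kt}\Bigl(1+\frac{k\bar c}{at}\Bigr)=\frac y{kG(y)}+\bar c\,\frac{\sinh^2t}{2t^2}\le\frac1\kappa+\bar c=\frac1S .$$
The last inequality uses that $y/G(y)$ is increasing. This proves (4.4).

Lemma 4.1 now gives $C_1-C_0\le(1+o(1))/\kappa$. Exchange the two laws and let $\varepsilon\downarrow0$. $\square$

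When $a=\infty$, the moments of $Q_i$ need not exist. We use instead the moment generating function on the half-disc $\Delta_\rho=\{z:\Re z\ge0,\ |z|\le\rho\}$.

**Proposition 4.3 (Jumps bounded above).** *Let $a=\infty$, $N\to\infty$, and $\rho=\sqrt{\log N}$. Suppose that, uniformly on $\Delta_\rho$,*
$$|m_1(z)-m_0(z)|\le N^{-1/2+o(1)}\max_im_i(2\Re z+4)^{1/2}. \tag{4.7}$$
*Then $|C_1-C_0|\le(2+o(1))\,r_N(\infty,b)$.*

*Proof.* Fix $0<J<J_*$ and $0<\varepsilon<1$. Put $R=(1-\varepsilon)\rho$ and $\kappa=2\sqrt{JR^3/b}$. It suffices to show $C_1-C_0\le(1+o(1))/\kappa$, since we may then exchange the laws and let $\varepsilon\downarrow0$ and $J\uparrow J_*$.

*Step 1: reduction to small poles.* We have $m_i(4)=O(1)$, and $|m_0(ir)|\ge N^{-1/8}$ for $|r|\le\rho/2$. Hence $|h(ir)|\le2N^{-1/4}$ on this interval for large $N$. The two-constants theorem, applied in $\mathbb H$ to the bounded function $e^{-bz}h(z)/2$, gives
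$$|h(s)|\le2\exp\Bigl\{bs-\frac{\rho^2}{2\pi}\arctan\frac\rho{2s}\Bigr\}.$$
For $s\le c\rho^{3/2}$ the exponent is at most $\rho^{3/2}\{bc-1/(4\pi c)+o(1)\}$. Thus (4.3) holds for a sufficiently small $c$.

If $C_0\ge1/(c\kappa)$, part 1 of Lemma 4.1 finishes the proof. We may therefore assume that both poles are at most $2/(c\kappa)$.

*Step 2: the obstacle.* Let $K$ be either cumulant. The function $K''(s)=\sigma^2+\int y^2e^{sy}\nu(dy)$ is log-convex and equals one at zero. Writing $e^{sy}=1+sy+(e^{sy}-1-sy)$ for $y>0$ shows that
$$K''(s)\le1+bs+b^2K(s).$$
At $s_0=c\kappa/4$ we have $K(s_0)\le s_0^2$, so $K''(s_0)=O(\kappa^2)$. Since $\rho\log\kappa=o(\kappa)$, log-convexity gives $K''\le1+o(1)$ on $[0,2\rho+4]$. For $z=s+ir\in\Delta_\rho$ it follows that
$$\tfrac12K(2s+4)-K(s)\le\tfrac12s^2+o(\rho^2),\qquad K(s)-\Re K(z)\le\tfrac12r^2K''(s)\le\tfrac12r^2+o(\rho^2).$$
Thus $m_i(2s+4)^{1/2}\le|m_i(z)|\,e^{|z|^2/2}N^{o(1)}$ for $i=0,1$.

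By (4.7), at each point of $\Delta_R$ one of $|m_1/m_0-1|$ and $|m_0/m_1-1|$ is $o(1)\,e^{-(R^2-|z|^2)/2}$, uniformly in $z$. Then both are, and so
$$|h(z)|\le2e^{-R^2\psi(z/R)},\qquad z\in\Delta_R.$$
Together with (4.1), this shows that $-R^{-2}\log|e^{-bRz}h(Rz)/2|$ dominates $\psi$ on $\mathbb H$. This function is superharmonic or identically infinite, so it dominates $U_*$. By (2.3), there is a fixed $\Lambda$ such that
$$|f(z)|\le4|h(z)|\le8\exp\{b\Lambda R-JR^3\,\Re(1/z)\},\qquad|z|=\Lambda R,\quad\Re z\ge0. \tag{4.8}$$

*Step 3: test functions.* For $0\le v\le\sqrt{JR^3}$, define
$$\Phi_v(x)=\sum_{j\ge0}\frac{v^{2j}x_+^{j+1}}{j!\,(j+1)!}=\frac1{2\pi i}\int_{\Re z=1}e^{zx+v^2/z}\,\frac{dz}{z^2}.$$
By Fubini's theorem,
$$\int\Phi_v\,d(Q_1-Q_0)=\frac1{2\pi i}\int_{\Re z=1}f(z)e^{v^2/z}\,\frac{dz}{z^2}.$$
Since $f$ is bounded in vertical strips, we may move the contour to the right semicircle $|z|=\Lambda R$ and the two imaginary rays beyond it. On the rays, $|f(z)e^{v^2/z}|\le2$. On the semicircle, (4.8) bounds the same quantity by $8e^{b\Lambda R}$. The integral therefore has modulus at most $e^{O(R)}=e^{o(\kappa)}$, uniformly in $v$.

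For $x\le b$, the series gives
$$\Phi_v(x)\le be^{2v\sqrt{x_+}}\le be^{\bar cv^2+x_+/\bar c}.$$
The inequality $j!(j+1)!\le4^{-j}(2j+2)!$ gives, for $1/\kappa\le y\le b$ and $v>0$,
$$\Phi_v(y)\ge y\,\frac{\cosh(2v\sqrt y)-1}{(2v\sqrt y)^2}\ge e^{2v\sqrt y-o(\kappa)}.$$

*Step 4: the tail.* Take $v=q\sqrt y$ with $q=\min\{1/\bar c,\kappa/2\}$. This choice is admissible by the definition of $\kappa$, and (4.6) yields
$$Q_1([y,b])\le\exp\{-(2q-\bar cq^2)y+o(\kappa)\}.$$
If $q=1/\bar c$, then $2q-\bar cq^2=1/\bar c\ge S$. Otherwise $\bar c\kappa\le2$, and
$$2q-\bar cq^2=\kappa\Bigl(1-\frac{\bar c\kappa}4\Bigr)\ge\frac\kappa{1+\bar c\kappa/2}\ge S .$$
Hence (4.4) holds, and part 2 of Lemma 4.1 completes the proof. $\square$

## 5. Exact minimax risks

The infima below run over all estimators based on $n$ independent observations $X_1,\dots,X_n$.

**Theorem 5.1 (One direction).** *Let $0<b<\infty$ and $b\le a\le\infty$. Then*
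$$\inf_{\widehat C}\sup_{P\in\mathcal P(a,b)}\mathbb E_P|\widehat C-C(P)|=(1+o(1))\,r_n(a,b).$$
*For a given unit vector $u\in\mathbb R^d$, the same formula holds for estimating $C_X(u)$ over all centered infinitely divisible $X$ with identity covariance whose jumps $x$ satisfy $-a\le\langle u,x\rangle\le b$.*

*Proof.* For any two laws, Le Cam's two-point argument [16] gives
$$\max_i\mathbb E_{P_i}|\widehat C-C(P_i)|\ge\tfrac12|C(P_1)-C(P_0)|\bigl(1-\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\bigr).$$
Theorem 3.2 therefore proves the lower bound.

For the upper bound, let $\rho=\sqrt{\log n}$ and $\widehat m(z)=n^{-1}\sum_le^{zX_l}$. For $P$ with moment generating function $m$, put $Z=\widehat m-m$ and
$$e_n(P)=\sup_{z\in\Delta_\rho}\frac{|Z(z)|}{m(2\Re z+4)^{1/2}} .$$
Consider the rectangle $0\le\Re z\le j$, $|\Im z|\le\rho$, where $1\le j\le\lceil\rho\rceil$. By the maximum principle, $\sup|Z|$ over the rectangle is at most the integral of $|Z|+|Z'|$ over its boundary. For $s\ge0$ we have $x^2e^{2sx}\le x^2+e^{(2s+2)x}$, and $m(s)$ is nondecreasing and at least one. Hence, at each boundary point,
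$$\mathbb E_P(|Z|+|Z'|)\le3n^{-1/2}m(2j+2)^{1/2}.$$
Use the $j$th rectangle for the points with $j-1\le\Re z\le j$, and sum over $j$. This gives $\mathbb E_Pe_n(P)=O(n^{-1/2}\log n)$, uniformly in $P$.

By Markov's inequality, the set
$$\mathcal S_n=\{P\in\mathcal P(a,b):e_n(P)<n^{-1/2}(\log n)^3\}$$
misses the true law with probability $O((\log n)^{-2})=o(r_n)$. Any two of its members satisfy (4.7) with $N=n$. Since $m(4)=O(1)$, they also satisfy the hypothesis of Proposition 4.2 when $a<\infty$. Both propositions hold for arbitrary sequences of pairs. Thus, uniformly over all samples for which $\mathcal S_n$ is nonempty,
$$\sup_{\mathcal S_n}C-\inf_{\mathcal S_n}C\le(2+o(1))\,r_n(a,b). \tag{5.1}$$

Let $\widehat C$ be the midpoint of this range, or zero if $\mathcal S_n$ is empty. It is measurable because the extrema can be computed over a fixed countable family that is dense for the separable pseudometric $|C(P)-C(P')|+\sup_{\Delta_{2\rho+4}}|m-m'|$. Its error is at most $(1+o(1))r_n$ when $\mathcal S_n$ contains the true law, and at most $b/3$ always.

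For vectors, project onto $u$ for the upper bound. For the lower bound, add an independent standard Gaussian vector in $u^\perp$. $\square$

The zero set of $C_X$ is the polar of the jump cone [7, Corollary 3.5]. The same argument settles when a given direction can be tested for membership in it.

**Corollary 5.2 (Testing a zero pole).** *Under the assumptions of Theorem 5.1, consider testing $C(P)=0$ against $C(P)\ge\vartheta\,r_n(a,b)$ within $\mathcal P(a,b)$. The least sum of the two maximal error probabilities tends to zero if $\vartheta>2$, and to one if $0<\vartheta<2$.*

*Proof.* For $\vartheta>2$, reject when $\inf_{\mathcal S_n}C>0$ and use (5.1). For $\vartheta<2$, use Theorem 3.2. $\square$

We turn to the whole radial function. Let $\mathcal V_d(b)$ consist of the centered infinitely divisible vectors in $\mathbb R^d$ with identity covariance and jumps of norm at most $b$. Define
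$$\mathcal R_{n,d}=\inf_{\widehat C}\sup_{X\in\mathcal V_d(b)}\mathbb E\sup_{\|u\|=1}|\widehat C(u)-C_X(u)| .$$

**Theorem 5.3 (All directions).** *Fix $0<b<\infty$, and let $d=d_n$.*

1. *If $n/d\to\infty$, then*
$$(1-o(1))\,r_n(b,b)\le\mathcal R_{n,d}\le(1+o(1))\,r_{n/d}(b,b).$$
2. *If $d=n^{o(1)}$, then*
$$\mathcal R_{n,d}=(1+o(1))\frac b{4\log(1+\sqrt2)}\,\frac{\log\log n}{\log n}.$$
3. *We have $\mathcal R_{n,d}\to0$ if and only if $d=o(n)$.*

*Proof.* The lower bound in part 1 follows from the examples in $\mathcal P(b,b)$, completed by Gaussian coordinates.

For the upper bound, put $N=n/d$ and $\rho=\sqrt{\log N}$. Let $\phi_X$ and $\widehat\phi$ be the true and empirical characteristic functions. Apply symmetrization and the contraction inequality [11, Theorem 4.12] to $\cos-1$ and to $\sin$. With independent random signs $\epsilon_l$, this gives
$$\mathbb E\sup_{\|t\|\le\rho}|\widehat\phi(t)-\phi_X(t)|\le8\rho\,\mathbb E\Bigl\|\frac1n\sum_l\epsilon_lX_l\Bigr\|\le8\rho N^{-1/2}.$$
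Retain the laws in $\mathcal V_d(b)$ for which this supremum is less than $N^{-1/2}(\log N)^3$. The true law is retained with probability $1-o(r_N)$.

The projections of any two retained laws in any unit direction satisfy the hypothesis of Proposition 4.2 with $a=b$. Let $\widehat C(u)$ be the midpoint of the retained values of $C_X(u)$, or zero if there are none. When the true law is retained, the error is at most $(1+o(1))r_N(b,b)$ for all $u$ simultaneously. It is always at most $b/3$. Each $C_X$ is continuous on the sphere [7, Theorem 4.2], so the reduction to a countable family applies as before. This proves part 1. Part 2 and the sufficiency in part 3 follow.

For necessity, suppose that $n\le\Lambda d$ along a subsequence, so that $d\to\infty$. Fix $0<p\le1/2$. Let $\xi$ be centered, with Gaussian variance $1-p$ and Lévy measure $pb^{-2}\delta_b$. Its pole $c_p$ is positive. Its variance is one and its entropy is at least that of its Gaussian part. Its Kullback–Leibler divergence from $N(0,1)$ is therefore at most $-\frac12\log(1-p)\le p$.

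Choose at least $e^{cd}$ unit vectors $v$ with pairwise inner products at most $1/2$, where $c>0$ is absolute. With an independent standard Gaussian vector $W$, put
$$X_v=\xi v+W-\langle v,W\rangle v\in\mathcal V_d(b).$$
Then $C_{X_v}(v)=c_p$. For any other chosen vector $v'$, the convolution rule [7, Proposition 3.1] gives $C_{X_{v'}}(v)\le\langle v,v'\rangle_+c_p\le c_p/2$. The poles are thus separated by $c_p/2$ in the supremum norm, while each sample law has divergence at most $np$ from the standard Gaussian one. Fano's inequality [16] gives
$$\mathcal R_{n,d}\ge\frac{c_p}4\Bigl(1-\frac{np+\log2}{cd}\Bigr).$$
For fixed $p<c/(2\Lambda)$, this stays bounded away from zero. $\square$

**Remark 5.4.** A bound on the pole cannot replace the bound on positive jumps. Take a centered gamma variable with scale $\beta$ and shape $\alpha\downarrow0$, and add an independent Gaussian variable to make the variance one. The pole is $\beta$ by [7, Theorem 5.1], while the law tends to $N(0,1)$ in total variation. Over centered infinitely divisible laws with variance one and pole at most $\beta$, the minimax risk is therefore $\beta/2$ for every $n$.

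## 6. Discussion

The directional remainders determine the law [7, Proposition 3.2], but a sample determines even their pole only to logarithmic accuracy in the worst case. The hardest examples lie near a Gaussian law. There the pole responds to a small positive atom through the logarithm of its mass, and the range of the negative jumps controls how large an atom can be concealed.

The estimators above establish the optimal risk, and we make no claim about their computational cost. Maximizing the estimator of Theorem 5.3 over the sphere also estimates the best Euclidean pole of [7, Corollary 2.10], with no larger error.

Three questions remain. For $0<a<b$, Theorems 3.2 and 5.1 place the risk asymptotically between $r_n(a,b)$ and $r_n(b,b)$, which gives its order but not its constant. Likewise, for $d\asymp n^\alpha$ with $0<\alpha<1$, Theorem 5.3 determines the constant only within a factor $1/(1-\alpha)$. Finally, we do not know a closed form for $J_*$.
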